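# Speciation in generative Diffusion Models at frozen noise level: a universal factor-two law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reverse process of a diffusion model starts out nearly Gaussian, separates the classes of the data, and ends on a single datum. The usual criteria for locating speciation, the top covariance eigenvalue and the bifurcations of the noised density, can be wrong by an unbounded factor. We give criteria that hold for every dataset, with constants independent of its size and dimension. Our main theorem determines, within a factor two, the noise level at which the reverse dynamics of the data separates from that of any reference law. The criterion is a quadratic program over pairs of data points, with a closed-form kernel when the reference is Gaussian. The factor two is optimal. Equivalently, under Gaussian noise the second-moment method, with conditioning on the signal alone, is always tight up to a factor two in the noise variance. We also bound, through the pairwise distances of the data, the commitment of every feature and its sensitivity to score perturbations. Finally, we show that the points of an equally weighted dataset have all acquired their own modes at a noise level between two and four times the one at which the sampler commits to each of them. Both constants are sharp.

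## 1. Introduction

A diffusion model generates a sample by running a noising process backwards, guided by the score of the noised density [2]. Properties of the sample are settled at particular noise levels, and these events are called *speciations*.

Raya and Ambrogioni [23] described speciation as symmetry breaking. Biroli, Bonnaire, de Bortoli and Mézard [5] placed the first speciation at the top eigenvalue of the data covariance and identified a final collapse onto training points. Critical windows and speciation times for structured mixtures are studied in [1, 17]. Causin and Marta [8] take a geometric view: at frozen noise level, a speciation is a bifurcation of the critical points of the density, generically a fold. Bozorgnia [7] compares density modes with trajectory-based notions, in particular for two atoms and for separated clusters.

Causin and Marta leave open how a frozen analysis relates to the commitment of trajectories and to the global sensitivity of the sample. Critical points alone cannot settle this question. Example 3.2 gives a dataset whose classes are decided at a noise level of order $\sqrt d$, although its density has no bifurcation above level $1$. We show that a criterion valid for all data does exist, provided that it is built on *pairs* of data points.

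The results are the following.

- *A universal criterion for speciation.* Let $O(\eta)$ be the overlap, at noise level $\eta$, of the data with an arbitrary reference law. Let $c(\eta)$ be the value of the quadratic program (2.4). Then
$$\tfrac12\,c(\eta)\le O(\eta)\le 3\,c(\lambda\eta)^{1-2/\lambda}\qquad\text{for every }\lambda>2,$$
and no bound of this type holds for $\lambda<2$. A similar law holds for relative entropy. With a Gaussian reference, these inequalities locate the end of the linear-score regime observed in [26].
- *Commitment and stability of every feature.* A doubly stochastic Gaussian kernel on the clean data bounds how much of any feature has been decided at a given level. It also bounds how much earlier score errors or guidance can change that feature.
- *The last speciation.* For every equally weighted dataset, the level at which all data points have their own modes is between $2-o(1)$ and $4+o(1)$ times the collapse level. For random data, these two thresholds were computed separately in [20] and [5].

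The inequality $c/2\le O$ is the classical second-moment bound [14], and our contribution is its converse. In several spiked models, the plain second moment is known to lose a factor $\sqrt2$ in signal amplitude, which is recovered by conditioning on the noise [22]. Our theorem shows that no model loses more. We are not aware of an earlier general converse with any constant. The closest analogues are the capacity estimate for Markov chains [4] and the fractional expectation-threshold theorem [12], which loses a logarithm.

The proof combines convex duality with Borell's reverse hypercontractivity [6], used for information-theoretic converses by Liu, van Handel and Verdú [19]. For the last speciation, related comparisons with constants $1$ and $4$ are known for mixture entropies [15] and for lattices [10].

Section 2 fixes the notation, and Section 3 presents three examples. Section 4 proves the main theorem. Section 5 treats general features and score perturbations, and Section 6 treats the last speciation. Section 7 discusses limits. Two technical proofs are in Appendix A.

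## 2. Diffusion models and notions of speciation

### 2.1. Forward and reverse processes

The data law is $p_0=\sum_{i=1}^N\omega_i\delta_{y_i}$, with distinct $y_i\in\mathbb R^d$ and $\omega_i>0$. As in [8], time is the accumulated variance $\eta$, so that $X_\eta=X_0+B_\eta$ for a Brownian motion $B$. Variance-preserving models reduce to this one by rescaling.

Let $g_\eta$ be the density of $\mathcal N(0,\eta I)$, let $P_\eta f=g_\eta*f$, and put $p_\eta=p_0*g_\eta$. The letter $Z$ denotes a standard Gaussian vector. The posterior of $X_0$ given $X_\eta=x$ has weights $w_i(x,\eta)\propto\omega_ig_\eta(x-y_i)$, mean $m_\eta(x)$ and covariance $C_\eta(x)$. The score $S_\eta=\nabla\log p_\eta$ satisfies
$$S_\eta(x)=\frac{m_\eta(x)-x}{\eta},\qquad \nabla m_\eta=\frac{C_\eta}{\eta}. \tag{2.1}$$
Thus a local maximum of $p_\eta$ satisfies $m_\eta(x)=x$ and $C_\eta(x)\preceq\eta I$. A *density speciation* in the sense of [8] requires a critical point with $\lambda_{\max}(C_\eta(x))=\eta$.

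The reverse SDE (R-SDE) has drift $S_\eta$ and unit diffusion as $\eta$ decreases. Started from $p_T$, it has the law of the time reversal of $X$ [2].

### 2.2. Dynamical speciation

Let $q_0$ be any probability measure on $\mathbb R^d$, called the *reference*, and let $q_\eta=q_0*g_\eta$. Define
$$O(\eta)=\int\min(p_\eta,q_\eta)\,dx,\qquad \mathcal K(\eta)=\mathrm{KL}(p_\eta\,\|\,q_\eta).$$
Given the state at level $\eta$, both forward processes continue as Brownian motions. Hence $1-O(\eta)$ and $\mathcal K(\eta)$ are also the total variation distance and relative entropy between the two reverse trajectories on the whole interval $[\eta,T]$. Two choices of reference are relevant.

- *Another class.* Suppose that $p_0$ and $q_0$ are two equally likely classes with disjoint supports. The best prediction of the generated class from the R-SDE trajectory down to level $\eta$ errs with probability $O(\eta)/2$.
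- *A Gaussian.* Suppose that $q_0=\mathcal N(0,\Sigma)$, for instance with the covariance of the centered data. The reference sampler then has a linear score, and de Bruijn's identity gives
$$\mathcal K(\eta)=\frac12\int_\eta^\infty\mathbb E\,\|S_s(X_s)+(\Sigma+sI)^{-1}X_s\|^2\,ds .$$
The choice $\Sigma=0$ detects the end of the pure-noise regime.

### 2.3. Frozen pairwise quantities

Define
$$k_\eta(y,y')=\int\frac{g_\eta(x-y)\,g_\eta(x-y')}{q_\eta(x)}\,dx. \tag{2.2}$$
Since $q_0$ charges some ball, $g_\eta(x-y)/q_\eta(x)$ grows at most exponentially in $\|x\|$, uniformly for bounded $y$. So $k_\eta$ is finite, continuous, positive and positive semidefinite. For $q_0=\mathcal N(0,\Sigma)$ and $M=2\Sigma+\eta I$, Gaussian integration gives
$$k_\eta(y,y')=\frac{\det(\Sigma+\eta I)}{\sqrt{\det(\eta M)}}\exp\Big(y^\top M^{-1}y'-\frac{(y-y')^\top\Sigma M^{-1}(y-y')}{2\eta}\Big). \tag{2.3}$$
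For $\Sigma=0$ this is $e^{\langle y,y'\rangle/\eta}$.

Write $k_\eta$ also for the matrix $(k_\eta(y_i,y_j))$, and put $|\tau|=\sum_i\tau_i$. The *capacity* of the data is
$$c(\eta)=\max_{0\le\tau_i\le\omega_i}\big(2|\tau|-\tau^\top k_\eta\tau\big). \tag{2.4}$$

The second frozen quantity uses Sinkhorn's scaling [25].

**Lemma 2.1 (Balanced weights).** *Let $k$ be a symmetric matrix with positive entries. There is a unique $\alpha\in(0,\infty)^N$ with $\alpha_i(k\alpha)_i=\omega_i$ for all $i$. Among couplings $\pi'$ of $\omega$ with itself, $\pi_{ij}=\alpha_ik_{ij}\alpha_j$ minimizes*
$$\mathrm{KL}(\pi'\,\|\,\omega\otimes\omega)-\sum_{i,j}\pi'_{ij}\log k_{ij},$$
*and the minimum is $-2\sum_i\omega_i\log(\omega_i/\alpha_i)$.*

*Proof.* The function $\frac12\sum k_{ij}e^{f_i+f_j}-\sum\omega_if_i$ is strictly convex and coercive. Its critical point gives $\alpha_i=e^{f_i}$. The displayed functional equals $\mathrm{KL}(\pi'\|\pi)-2\sum_i\omega_i\log(\omega_i/\alpha_i)$. ∎

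With $\alpha$ the balanced weights of $k_\eta$, put
$$\Delta(\eta)=2\sum_i\omega_i\log(\omega_i/\alpha_i). \tag{2.5}$$

Suppose that all entries of $k_\eta\omega$ have a common value $Q(\eta)$, as happens under a transitive symmetry. Then $Q=\int p_\eta^2/q_\eta\ge1$, the maximizer in (2.4) is $\omega/Q$, and $\alpha=\omega/\sqrt Q$. Therefore
$$c(\eta)=1/Q(\eta),\qquad\Delta(\eta)=\log Q(\eta). \tag{2.6}$$

## 3. Frozen and dynamical speciation: introductory examples

Formula (2.6) applies in all three examples.

**Example 3.1 (Doublet: all criteria agree).** Let $p_0=\frac12(\delta_m+\delta_{-m})$ on the line and $q_0=\delta_0$. Then $Q(\eta)=\cosh(m^2/\eta)$. The capacity drops at the scale $\eta=m^2$, which is both the variance of the data and the level of the pitchfork in [8].

**Example 3.2 (Two cubes: commitment without bifurcation).** Let $p_0$ be uniform on
$$(\{\pm1\}^n\times\{0\})\cup(\{0\}\times\{\pm1\}^n)\subset\mathbb R^{2n}.$$
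Its covariance is $I/2$. Each coordinate of $m_\eta(x)$ equals $\tanh(x_j/\eta)$ times a posterior class probability. For $\eta\ge1$, the origin is therefore the only critical point, and it is nondegenerate because $C_\eta(0)=I/2$.

The classes are decided much earlier. Write $X_\eta=(X',X'')$ with $X',X''\in\mathbb R^n$. Given the class, $\|X'\|^2-\|X''\|^2$ has mean $\pm n$ and variance $4n\eta^2+4n\eta$. Its sign identifies the class once $\eta\ll\sqrt n$.

The pairwise criterion detects this scale. Take $q_0=\mathcal N(0,I/2)$ and $\eta\asymp\sqrt n$. By (2.3), the average of $k_\eta$ is $\exp(n/4\eta^2+o(1))$ over pairs in one class, and $\exp(-n/4\eta^2+o(1))$ over pairs in different classes. Hence
$$Q(\eta)=(1+o(1))\cosh\frac{n}{4\eta^2}.$$

**Example 3.3 (Simplex: the factor two).** Let $p_0$ be uniform on the standard basis of $\mathbb R^N$, and let $q_0=\delta_0$. Fix $\varepsilon\in(0,1)$ and let $N\to\infty$. Since $Q(\eta)=1+(e^{1/\eta}-1)/N$, we have $c(\eta)\to0$ for $\eta\le(1-\varepsilon)/\log N$.

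Under $q_\eta$, the likelihood ratio is $L=N^{-1}\sum_je^{\beta Z_j-\beta^2/2}$, where $\beta=\eta^{-1/2}$. For independent centered variables and $1\le r\le2$, the inequality $\mathbb E|\sum\xi_j|^r\le2\sum\mathbb E|\xi_j|^r$ of [3] gives
$$\mathbb E|L-1|^r\le8N^{1-r}e^{r(r-1)\beta^2/2}.$$
Taking $r=1+\varepsilon/2$ shows that $O(\eta)\to1$ at $\eta=(1+\varepsilon)/(2\log N)$. So, for every $\lambda<2$, one can have $c(\lambda\eta)\to0$ while $O(\eta)\to1$.

## 4. Speciation as a pairwise criterion

**Theorem 4.1 (Factor-two law).** *For every data law $p_0$, every reference $q_0$, every $\eta>0$ and every $\lambda>2$,*
$$\tfrac12\,c(\eta)\ \le\ O(\eta)\ \le\ 3\,c(\lambda\eta)^{1-2/\lambda}, \tag{4.1}$$
$$\Delta(2\eta)\ \le\ \mathcal K(\eta)\ \le\ \Delta(\eta). \tag{4.2}$$

Along any sequence of models, separation at level $\eta$ thus forces the capacity to vanish at level $\eta$. Conversely, vanishing capacity at level $\eta$ forces separation at level $\eta/\lambda$, for every fixed $\lambda>2$. Example 3.3 shows that the constant $2$ is optimal. The left inequality in (4.2) is an equality when $p_0$ and $q_0$ are point masses.

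When the capacity is small, duality provides a function with small second moment under the reference and large mean around most data points. This is not yet a test, because a large mean can come from rare values of the noise. The next step converts a large mean into a typically large value at a lower noise level.

### 4.1. From means to typical values

We use Borell's theorem [6]. Let
$$T_\rho f(z)=\mathbb Ef\big(\rho z+\sqrt{1-\rho^2}\,Z\big).$$
Put $\|f\|_a=(\mathbb Ef(Z)^a)^{1/a}$ for $a\ne0$, and $\|f\|_0=\exp\mathbb E\log f(Z)$. For positive $f$ and $b<a<1$,
$$\|T_\rho f\|_b\ge\|f\|_a\qquad\text{whenever }0\le\rho\le\sqrt{\frac{1-a}{1-b}}. \tag{4.3}$$

**Lemma 4.2.** *Let $F>0$ be continuous, with at most exponential growth. Let $s=\lambda\eta$ with $\lambda\ge2$, and put $R=P_{s-\eta}(F^2)$. Then $\int Rq_\eta=\int F^2q_s$. Moreover, for every $y$:*

(i) *if $\lambda=2$, then $\mathbb E\log R(y+\sqrt\eta Z)\ge2\log P_sF(y)$;*

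(ii) *if $\lambda>2$ and $\kappa=\lambda/2-1$, then $\mathbb E\,R(y+\sqrt\eta Z)^{-\kappa}\le(P_sF(y))^{-2\kappa}$.*

*Proof.* The identity follows from $q_s=P_{s-\eta}q_\eta$. Put $f(z)=F(y+\sqrt s\,z)^2$ and $\rho=\lambda^{-1/2}$. Then
$$T_\rho f(z)=R(y+\sqrt\eta\,z),\qquad \|f\|_{1/2}=(P_sF(y))^2.$$
Apply (4.3) with $a=1/2$ and $b=1-\lambda/2$. ∎

### 4.2. Proof of Theorem 4.1

*Lower bound in (4.1).* For $\tau$ admissible in (2.4), put $f=\sum_i\tau_ig_\eta(\cdot-y_i)$, so that $f\le p_\eta$. Then
$$2|\tau|-\tau^\top k_\eta\tau=\int\Big(2f-\frac{f^2}{q_\eta}\Big)\le\int\min(2p_\eta,q_\eta).$$
Hence $c(\eta)\le2O(\eta)$ and $c(\eta)\le1$. Taking for $\tau$ a small multiple of $\omega$ shows that $c(\eta)>0$.

*Upper bound in (4.1).* Let $s=\lambda\eta$ and $c=c(s)$. Let $\tau\neq0$ be a maximizer in (2.4) at level $s$, and put $U=k_s\tau$. Varying one coordinate of $\tau$ gives
$$\tau_i<\omega_i\ \Longrightarrow\ U_i\ge1,\qquad\qquad\tau_i>0\ \Longrightarrow\ U_i\le1 .$$
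The second implication gives $\tau^\top k_s\tau\le|\tau|$, and therefore
$$\tau^\top k_s\tau\le|\tau|\le c. \tag{4.4}$$
In particular, the set $J=\{i:\tau_i=\omega_i\}$ has $\omega$-mass at most $c$.

Put $F=\sum_i\tau_ig_s(\cdot-y_i)/q_s$. By (2.2),
$$\int F^2q_s=\tau^\top k_s\tau\le c,\qquad P_sF(y_i)=U_i\ge1\quad(i\notin J).$$
Let $R$ and $\kappa$ be as in Lemma 4.2. For $t>0$, Markov's inequality yields
$$q_\eta(R>t)\le c/t,\qquad\mathbb P\big(R(y_i+\sqrt\eta Z)\le t\big)\le t^\kappa\quad(i\notin J). \tag{4.5}$$
Consequently
$$O(\eta)\le q_\eta(R>t)+p_\eta(R\le t)\le c/t+t^\kappa+c .$$
For $t=c^{2/\lambda}$, the first two terms both equal $c^{1-2/\lambda}$. The third is no larger.

*Lower bound in (4.2).* Let $\alpha$ be the balanced weights of $k_{2\eta}$, and put $F=\sum_i\alpha_ig_{2\eta}(\cdot-y_i)/q_{2\eta}$. Then
$$\int F^2q_{2\eta}=1,\qquad P_{2\eta}F(y_i)=\omega_i/\alpha_i .$$
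So $Rq_\eta$ is a probability density, and Lemma 4.2(i) gives
$$\mathcal K(\eta)=\mathrm{KL}(p_\eta\|Rq_\eta)+\int p_\eta\log R\ \ge\ 2\sum_i\omega_i\log\frac{\omega_i}{\alpha_i}=\Delta(2\eta).$$

*Upper bound in (4.2).* Now let $\alpha$ be the balanced weights of $k_\eta$. Put $\nu=\alpha/|\alpha|$ and $r=\sum_i\nu_ig_\eta(\cdot-y_i)$, so that $\int r^2/q_\eta=|\alpha|^{-2}$. The Gibbs variational inequality and data processing give
$$\begin{aligned}\mathcal K(\eta)&=\mathrm{KL}(p_\eta\|r)+\int p_\eta\log\frac r{q_\eta}\ \le\ 2\,\mathrm{KL}(p_\eta\|r)+\log\int\frac{r^2}{q_\eta}\\&\le2\,\mathrm{KL}(\omega\|\nu)-2\log|\alpha|=\Delta(\eta).\end{aligned}$$
This completes the proof. ∎

### 4.3. Tightness of the second-moment method

The first consequence is that any failure of separation has a second-moment certificate.

**Corollary 4.3.** *Suppose that $O(\eta)\ge\delta>0$. Let $\lambda>2$ and $\theta=\frac12(\delta/3)^{\lambda/(\lambda-2)}$. There is a probability measure $\nu\le p_0/\theta$ such that*
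$$\int\frac{(\nu*g_{\lambda\eta})^2}{q_{\lambda\eta}}\le\frac1\theta .$$

*Proof.* By (4.1), the maximizer at level $\lambda\eta$ satisfies $|\tau|\ge c(\lambda\eta)/2\ge\theta$. Take $\nu=\sum_i\tau_i\delta_{y_i}/|\tau|$ and use (4.4). ∎

The same argument applies uniformly over a class of any shape. For a nonempty compact set $\mathcal A\subset\mathbb R^d$, let
$$Q_{\mathcal A}(\eta)=\min_\nu\iint k_\eta\,d\nu\,d\nu,$$
where $\nu$ ranges over probability measures on $\mathcal A$. Define the minimax testing error
$$\mathcal R_{\mathcal A}(\eta)=\inf_{\Omega}\Big[q_\eta(\Omega)+\sup_{y\in\mathcal A}\mathbb P(y+\sqrt\eta Z\notin\Omega)\Big].$$

**Corollary 4.4.** *For every such $\mathcal A$, every reference and every $\lambda>2$,*
$$\frac1{2Q_{\mathcal A}(\eta)}\le\mathcal R_{\mathcal A}(\eta)\le2\,Q_{\mathcal A}(\lambda\eta)^{-(1-2/\lambda)}.$$

*Proof.* At either level, let $\nu$ be a minimizer, with value $Q\ge1$, and put $\tau=\nu/Q$. At level $\eta$, the first computation of Section 4.2 gives $\int\min(\nu*g_\eta,q_\eta)\ge1/(2Q)$, which bounds the error of every test from below.

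At level $s=\lambda\eta$, perturbing $\nu$ towards $\delta_y$ shows that $\int k_s(y,\cdot)\,d\tau\ge1$ for all $y\in\mathcal A$. Also $\iint k_s\,d\tau\,d\tau=1/Q$. Hence (4.5) holds with $c=1/Q$ and no exceptional points. Take $\Omega=\{R>c^{2/\lambda}\}$. ∎

For $q_0=\delta_0$, this determines the minimax detection threshold of every compact signal set, within a factor $\sqrt2+o(1)$ in amplitude, from the single quantity $\min_\nu\mathbb E_{\nu\otimes\nu}e^{\langle Y,Y'\rangle/\eta}$.

**Remark 4.5 (Periodic data).** Let $h_\eta$ be the heat kernel of any flat torus, as a density with respect to the uniform law, and let $Q=\|h_{4\eta}\|_2^2$. The periodic function $F=h_{4\eta}/Q$ satisfies $P_{4\eta}F(0)=1$ and $\|F\|_2^2=1/Q$. The argument for (4.5), with $\lambda=4$, gives
$$\|h_{4\eta}\|_2\le\frac2{1-\mathrm{TV}(h_\eta,1)}.$$
This bound has no dependence on the dimension. The comparison of $L^1$ and $L^2$ mixing on tori obtained from the reverse Minkowski theorem [11, 24] loses a polylogarithmic factor.

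## 5. Commitment and stability under perturbations of the score

We now consider an arbitrary feature $u:\{y_1,\dots,y_N\}\to\mathbb R$, with no reference law. Let $a$ be the balanced weights of the Gaussian kernel $e^{-\|y_i-y_j\|^2/2\eta}$. Let $(Y,Y')$ have the law
$$\pi^\eta_{ij}=a_ia_j\,e^{-\|y_i-y_j\|^2/2\eta}.$$
Both marginals are $p_0$. The conditional law of $Y'$ is the frozen posterior of the reweighted data, evaluated at the clean point $Y$.

**Theorem 5.1 (Frozen bound on commitment).** *For every $p_0$, $u$ and $\eta$,*
$$\mathbb E\operatorname{Var}\big(u(X_0)\mid X_\eta\big)\ \ge\ \tfrac12\,\mathbb E_{\pi^\eta}\big(u(Y)-u(Y')\big)^2 .$$

In particular, a class can be decided at level $\eta$ only if it is a sparse cut of the weighted graph $\pi^\eta$. The proof uses the Markov property of the Schrödinger bridge [16], which we verify directly.

*Proof.* Let $X=Y+\sqrt\eta Z$, with $Z$ independent of $(Y,Y')$, and let $V=X+Y'$. By the parallelogram identity, the joint density of $(Y,Y',V)$ is
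$$\pi^\eta_{ij}\,g_\eta(v-y_i-y_j)=g_\eta(v)\,b_i(v)\,b_j(v),\qquad b_i(v)=a_ie^{(\langle v,y_i\rangle-\|y_i\|^2)/\eta}.$$
Given $V$, the points $Y$ and $Y'$ are therefore independent and identically distributed. Since $X$ is a function of $(V,Y')$,
$$\mathbb E\operatorname{Var}(u(Y)\mid X)\ge\mathbb E\operatorname{Var}(u(Y)\mid V,Y')=\mathbb E\operatorname{Var}(u(Y)\mid V).$$
The last term equals $\frac12\mathbb E(u(Y)-u(Y'))^2$. ∎

**Corollary 5.2 (Global sensitivity).** *Run the R-SDE from $p_T$ with score $S_s+\delta S_s$, where $\delta S$ is bounded, measurable and zero for $s<\eta$. Put $\mathcal E=\int_\eta^T\|\delta S_s\|_\infty^2\,ds$. The output $\widehat X_0$ satisfies*
$$\big|\mathbb Eu(\widehat X_0)-\mathbb Eu(X_0)\big|^2\le(e^{\mathcal E}-1)\,\operatorname{Cov}_{\pi^\eta}\big(u(Y),u(Y')\big).$$

*Proof.* The Girsanov density $L$ depends only on the trajectory above level $\eta$, and $\mathbb EL^2\le e^{\mathcal E}$. By the Markov property, the difference of expectations is $\operatorname{Cov}(L,\mathbb E[u(X_0)\mid X_\eta])$. Theorem 5.1 and the law of total variance give
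$$\operatorname{Var}\mathbb E[u(X_0)\mid X_\eta]\le\operatorname{Cov}_{\pi^\eta}(u(Y),u(Y')).$$
Conclude by Cauchy–Schwarz. ∎

For the total information, the comparison is two-sided at every level. Let
$$\mathcal S(\eta)=\min_\pi\Big[\mathrm{KL}(\pi\,\|\,p_0\otimes p_0)+\frac{\mathbb E_\pi\|Y-Y'\|^2}{2\eta}\Big],$$
where $\pi$ ranges over couplings of $p_0$ with itself. By Lemma 2.1, the minimizer is $\pi^\eta$.

**Corollary 5.3 (Information curve).** *For every $p_0$ and $\eta$,*
$$\tfrac12\mathcal S(\eta)\le I(X_0;X_\eta)\le\mathcal S(2\eta)\le\mathcal S(\eta).$$

*Proof.* For $q_0=\delta_0$ we have
$$\mathcal K(\eta)=\frac{\mathbb E\|X_0\|^2}{2\eta}-I(X_0;X_\eta),\qquad \Delta(\eta)=\frac{\mathbb E\|X_0\|^2}{\eta}-\mathcal S(\eta),$$
the second identity by Lemma 2.1. So (4.2) gives the middle inequality. The last one follows from the definition.

As a function of $t=1/\eta$, $\mathcal S$ is concave, Lipschitz and zero at $t=0$. Its derivative is $\frac12\mathbb E_{\pi^\eta}\|Y-Y'\|^2$ almost everywhere. By Theorem 5.1, applied to each coordinate, this is at most $\mathbb E\operatorname{tr}C_\eta(X_\eta)$. The I-MMSE identity [13] states that $\mathbb E\operatorname{tr}C_\eta(X_\eta)=2\,dI/dt$. Integrating gives the first inequality. ∎

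## 6. The last speciation

At the end of generation, the modes of the density do predict the dynamics. Let $N\ge2$ and $\omega_i=1/N$. Define
$$e_i(\eta)=\mathbb E\big[1-w_i(y_i+\sqrt\eta Z,\eta)\big].$$
This is the probability that noising $y_i$ to level $\eta$ and then running the R-SDE returns a different point. Collapse has occurred when all $e_i(\eta)$ are small.

**Theorem 6.1 (Modes and collapse).**

(i) *For every $\varepsilon\in(0,\frac12)$ there is $\delta>0$, depending only on $\varepsilon$, with the following property. Suppose that $\max_ie_i(\eta)\le\delta$. Then, for every $i$ and every $0<s\le2(1-\varepsilon)\eta$, the density $p_s$ has exactly one critical point $x$ with $\|x-y_i\|\le\sqrt\eta$. It is a nondegenerate mode, with $C_s(x)\preceq\varepsilon sI$ and $w_i(x,s)\ge1-\varepsilon$.*

(ii) *Let $0<\delta\le\frac12$. If $p_s$ has a local maximum $x$ with $w_i(x,s)\ge1-\delta$, then $e_i(\eta)\le3\delta$ for all $\eta\le s/(4(1+\delta))$.*

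(iii) *The constant $2$ in (i) cannot be increased, and the constant $4$ in (ii) cannot be decreased.*

Thus every training point already has its own attractor of the denoiser at almost twice the collapse level. The proof needs one inequality, which can also be deduced from Chen's Gaussian convexity theorem [9].

**Lemma 6.2 (proof in Appendix A.1).** *Let $Y$ be finitely supported and independent of $Z$. Put $\ell(z)=\log\mathbb E\,e^{\langle z,Y\rangle-\|Y\|^2/2}$. Then*
$$\mathbb E\,\ell(Z)\ge I(Y;Y+Z)-\tfrac12\mathbb E\|Y\|^2 .$$

*Proof of Theorem 6.1.* (i) Normalize so that $\eta=1$ and $y_i=0$, and assume $\delta\le\min(\varepsilon,\frac14)$. Put
$$o(z)=\sum_{j\ne i}e^{\langle z,y_j\rangle-\|y_j\|^2/2}.$$
Since $e_i(1)=\mathbb E[o(Z)/(1+o(Z))]$, we have $\mathbb P(o(Z)\ge1)\le2\delta$. Keeping a single term gives $\Phi(-\|y_j\|/2)\le2\delta$, where $\Phi$ is the normal distribution function. Thus $\|y_j\|\ge r_\delta$ for all $j\ne i$, with $r_\delta\to\infty$ as $\delta\to0$.

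*Counting neighbors.* Let $n(r)$ be the number of $j\ne i$ with $\|y_j\|\le r$. If $n(r)\ge1$, let $Y$ be uniform on these points. The function $\ell+\log n(r)$ is $r$-Lipschitz, and it is negative with Gaussian probability at least $\frac12$. Its standard deviation is at most $r$ by the Gaussian Poincaré inequality. Mean and median differ by at most the standard deviation, so
$$\mathbb E\ell(Z)+\log n(r)\le r .$$
Deleting data points increases the posterior weights of the remaining ones. A posterior draw therefore recovers $Y$ from $Y+Z$ with error probability at most $\delta$. Fano's inequality gives
$$I(Y;Y+Z)\ge(1-\delta)\log n(r)-\log2 .$$
Together with Lemma 6.2, these bounds yield
$$(2-\delta)\log n(r)\le\tfrac12r^2+r+1. \tag{6.1}$$

*Contraction.* Define
$$\Theta(s)=\sum_{j\ne i}\Big(1+\frac{\|y_j\|^2}s\Big)\exp\Big(-\frac{\|y_j\|^2/2-\|y_j\|}s\Big).$$
If $r_\delta\ge4$, each term is increasing in $s\in(0,2]$. Group the points into shells $m-1<\|y_j\|\le m$. Using (6.1) and $\delta\le\varepsilon$, we find for $s\le2(1-\varepsilon)$ that
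$$\Theta(s)\le\sum_{m\ge r_\delta}\exp\Big(\frac{m^2}{4-2\varepsilon}-\frac{m^2}{4-4\varepsilon}+C_0m\Big),$$
with an absolute constant $C_0$. This is the tail of a convergent series that depends only on $\varepsilon$. Choose $\delta$ so that it is at most $\varepsilon$.

For $\|x\|\le1$, the ratio $w_j(x,s)/w_i(x,s)$ is at most the exponential factor in $\Theta(s)$. Hence
$$1-w_i(x,s)\le\varepsilon,\qquad\|m_s(x)\|\le\varepsilon,\qquad C_s(x)\preceq\varepsilon sI .$$
By (2.1), $m_s$ is a contraction of the closed unit ball into itself. Its unique fixed point is the required mode.

(ii) Put $v=x-y_i$, $v_j=y_j-y_i$ and $o=(1-w_i(x,s))/w_i(x,s)$, so that $o\le2\delta$. As in [21], condition the posterior on whether it selects $y_i$. Since its mean is $x$, the law of total covariance gives
$$vv^\top/o\preceq C_s(x)\preceq sI .$$
Thus $\|v\|^2\le so$. Moreover,
$$o=\sum_{j\ne i}e^{(\langle v,v_j\rangle-\|v_j\|^2/2)/s}.$$
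For any $\kappa>0$, the bound $\langle v,v_j\rangle\ge-\kappa\|v_j\|^2/2-\|v\|^2/(2\kappa)$ now yields
$$\sum_{j\ne i}e^{-(1+\kappa)\|v_j\|^2/2s}\le o\,e^{o/2\kappa}. \tag{6.2}$$
The function $t/(1+t)$ is subadditive and at most $\sqrt t/2$. Applied to the posterior odds at $y_i+\sqrt\eta Z$, this gives the Bhattacharyya bound
$$e_i(\eta)\le\tfrac12\sum_{j\ne i}e^{-\|v_j\|^2/8\eta}.$$
Taking $\kappa=\delta$ in (6.2) proves $e_i(\eta)\le3\delta$.

Part (iii) is proved in Appendix A.2. ∎

## 7. Discussion and conclusions

A computation over pairs of data points, at frozen noise level, locates the separation of any two reverse dynamics within a factor two. With a Gaussian reference it is explicit, and it remains valid where the covariance and bifurcation criteria fail. The balanced Gaussian kernel bounds the commitment of every feature and determines the information curve within a factor two. The density speciations of [8] can miss a class decision entirely, but they locate the collapse of every equally weighted dataset within a factor two.

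The analysis has the following limits.

(i) *General pairs of classes.* Theorem 4.1 holds for every reference, but in general the kernel (2.2) is an integral with no closed form. Theorem 5.1 uses only distances, and for an individual feature it is one-sided.

(ii) *Deterministic samplers.* The inequalities between marginals apply equally to the probability-flow ODE. Their interpretation in terms of trajectories, and Corollary 5.2, concern the R-SDE.

(iii) *Partial collapse.* Theorem 6.1(i) assumes that every point is recovered. If only some points are recovered, it applies to the dataset formed by those points.

## References

[1] B. Achilli, M. Benedetti, G. Biroli, M. Mézard, *Theory of speciation transitions in diffusion models with general class structure*, preprint, 2026.

[2] B. D. O. Anderson, *Reverse-time diffusion equation models*, Stochastic Process. Appl. 12 (1982).

[3] B. von Bahr, C.-G. Esseen, *Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2*, Ann. Math. Statist. 36 (1965).

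[4] I. Benjamini, R. Pemantle, Y. Peres, *Martin capacity for Markov chains*, Ann. Probab. 23 (1995).

[5] G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard, *Dynamical regimes of diffusion models*, Nat. Commun. 15 (2024).

[6] C. Borell, *Positivity improving operators and hypercontractivity*, Math. Z. 180 (1982).

[7] F. Bozorgnia, *Speciation in score-based diffusion as a partition problem*, arXiv:2611.39479.

[8] P. Causin, A. Marta, *Mechanisms of speciation in generative Diffusion Models: a study via Lyapunov–Schmidt reduction*, arXiv:2611.39958.

[9] W.-K. Chen, *A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses*, preprint, 2023.

[10] K.-M. Chung, D. Dadush, F.-H. Liu, C. Peikert, *On the lattice smoothing parameter problem*, CCC 2013.

[11] D. Dadush, O. Regev, *Towards strong reverse Minkowski-type inequalities for lattices*, FOCS 2016.

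[12] K. Frankston, J. Kahn, B. Narayanan, J. Park, *Thresholds versus fractional expectation-thresholds*, Ann. of Math. 194 (2021).

[13] D. Guo, S. Shamai, S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory 51 (2005).

[14] Yu. I. Ingster, I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[15] A. Kolchinsky, B. D. Tracey, *Estimating mixture entropy with pairwise distances*, Entropy 19 (2017).

[16] C. Léonard, *A survey of the Schrödinger problem and some of its connections with optimal transport*, Discrete Contin. Dyn. Syst. 34 (2014).

[17] M. Li, S. Chen, *Critical windows: non-asymptotic theory for feature emergence in diffusion models*, ICML 2024.

[18] R. S. Liptser, A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[19] J. Liu, R. van Handel, S. Verdú, *Second-order converses via reverse hypercontractivity*, Math. Stat. Learn. 2 (2019).

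[20] C. Lucibello, M. Mézard, *Exponential capacity of dense associative memories*, Phys. Rev. Lett. 132 (2024).

[21] H. D. Nguyen, *Likelihood estimation of Gaussian mixtures with one mode per component*, arXiv:2612.40592.

[22] A. Perry, A. S. Wein, A. S. Bandeira, *Statistical limits of spiked tensor models*, Ann. Inst. H. Poincaré Probab. Statist. 56 (2020).

[23] G. Raya, L. Ambrogioni, *Spontaneous symmetry breaking in generative diffusion models*, NeurIPS 2023.

[24] O. Regev, N. Stephens-Davidowitz, *A reverse Minkowski theorem*, Ann. of Math. 199 (2024).

[25] R. Sinkhorn, *A relationship between arbitrary positive matrices and doubly stochastic matrices*, Ann. Math. Statist. 35 (1964).

[26] B. Wang, J. J. Vastola, *The unreasonable effectiveness of Gaussian score approximation for diffusion models and its applications*, Trans. Mach. Learn. Res. (2024).

## Appendix A. Technical proofs

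### A.1. Proof of Lemma 6.2

Let $\xi_t=tY+B_t$ for $0\le t\le1$, with $B$ a Brownian motion independent of $Y$. Put $\widehat Y_t=\mathbb E[Y\mid\xi_{[0,t]}]$ and $I=I(Y;\xi_1)$. By the innovations theorem [18, Ch. 7], the process
$$W_t=\xi_t-\int_0^t\widehat Y_s\,ds$$
is a standard Brownian motion. The I-MMSE identity gives
$$\mathbb E\langle W_1,Y\rangle=\int_0^1\mathbb E\|Y-\widehat Y_t\|^2\,dt=2I .$$
The variable $W_1$ is a function of the path $\xi$, and $\xi_1$ is sufficient for $Y$. Hence $I(Y;W_1)\le I$. Apply the Gibbs variational inequality to the conditional law of $Y$ given $W_1$, and average:
$$\mathbb E\,\ell(W_1)\ge\mathbb E\langle W_1,Y\rangle-\tfrac12\mathbb E\|Y\|^2-I(Y;W_1)\ge I-\tfrac12\mathbb E\|Y\|^2 .$$
Since $W_1$ has the law of $Z$, the lemma follows. ∎

### A.2. Proof of Theorem 6.1(iii)

Fix $\varepsilon\in(0,1)$.

*The simplex attains $2$.* Take the data of Example 3.3 and $\eta=(1-\varepsilon)/(2\log N)$. Put $\beta=\eta^{-1/2}$ and $b=\sqrt{2\log N}<\beta$. The posterior odds against $y_1$ at $y_1+\sqrt\eta Z$ are
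$$e^{-\beta^2-\beta Z_1}\sum_{j\ne1}e^{\beta Z_j}\le e^{-\beta(\beta-b+Z_1)}\Big(e^{-b^2}\sum_{j\ne1}e^{bZ_j}\Big)^{\beta/b}.$$
The quantity in the last parentheses has mean at most $1$, the exponent $\beta/b$ is fixed, and $\beta-b\to\infty$. So the odds tend to zero in probability, and $\max_ie_i(\eta)\to0$ by symmetry.

If a mode of $p_s$ has $w_i\ge\frac12$, then (6.2) with $\kappa=\varepsilon/2$ gives
$$(N-1)e^{-(1+\varepsilon/2)/s}\le e^{1/\varepsilon}.$$
For large $N$, this excludes every $s\ge(1+\varepsilon)/\log N$. The ratio of the two levels tends to $2$ as $\varepsilon\to0$.

*The cube attains $4$.* Take $p_0$ uniform on $\{\pm1\}^n$ and $s=(2-\varepsilon)/\log n$. Let $t$ be the positive solution of $t=\tanh(t/s)$. Then $t\to1$ and $1-t\le2e^{-2t/s}=o(1/n)$. The point $ty_i$ is critical, with posterior covariance $(1-t^2)I\prec sI$. It is therefore a mode, and its weight on $y_i$ is $((1+t)/2)^n\to1$.

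At $\eta=(1+\varepsilon)/(2\log n)$, each coordinate is recovered incorrectly, independently of the others, with probability at least
$$\tfrac12\Phi(-\eta^{-1/2})=n^{-1/(1+\varepsilon)+o(1)}.$$
Hence $e_i(\eta)\to1$. The ratio $s/\eta$ tends to $4$ as $\varepsilon\to0$. ∎
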